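\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bb}{\mathbf b}\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}\newcommand{\ba}{\mathbf a}\newcommand{\bc}{\mathbf c}
\newcommand{\bh}{\mathbf h}
\newcommand{\bB}{\mathbf B}\newcommand{\bS}{\mathbf S}\newcommand{\bT}{\mathbf T}
\newcommand{\bP}{\mathbf P}\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bG}{\mathbf G}
\newcommand{\bth}{\boldsymbol\theta}\newcommand{\bio}{\boldsymbol\iota}
\newcommand{\bPhi}{\boldsymbol\Phi}\newcommand{\bPsi}{\boldsymbol\Psi}
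\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\cA}{\mathcal A}\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}
\newcommand{\ee}{\mathrm e}\newcommand{\ii}{\mathrm i}\newcommand{\tp}{\mathsf T}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\alg}{$\mathtt{ScaleSync}$}

\title{Efficient Signal Recovery from Unlabeled Ordered Samples: Convolution versus Independent Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a $k$-dim signal from $n$ noisy linear measurements, a fraction $\delta$ of which has been deleted at unknown positions. The known guarantee for this \textit{Unlabeled Ordered Sampling} (UOS) problem assumes an initialization that already contains a constant fraction of the correct labels. We ask when the labels can be found efficiently for an arbitrary fixed deletion pattern.

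Our main result concerns system identification, where the signal is an impulse response convolved with a white Gaussian training sequence. We give a polynomial-time algorithm that tolerates a small constant $\delta$ at any fixed signal-to-noise ratio, for every system with a bounded peak gain. It recovers the system and almost all labels, up to an unavoidable common delay. Up to logarithms, it needs $k^2$ measurements, and only $k$ if the system passes low frequencies. With the larger number of measurements, noiseless recovery is exact.

For a matrix with i.i.d.\ Gaussian components the picture is different. We give an algorithm with running time $n^{O(1+k\delta^2)}$, and prove that polynomials of degree $o(k\delta^2/\log^4n)$ cannot even detect the signal. In the low-degree sense, the computational threshold for such matrices is therefore $\delta\approx k^{-1/2}$.
\end{abstract}

\begin{IEEEkeywords}
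Unlabeled Sensing, System Identification, deletion channel, low-degree polynomials.
\end{IEEEkeywords}

\section{Introduction}
Estimating $\by\in\R^k$ from a noisy version of $\bB\by$, with a known $n\times k$ matrix $\bB$, is easy when every observation comes with the index of the row that produced it. In \textit{unlabeled sensing} these indices are lost, and one observes
\begin{align}\label{model}
\bx=\bS\bB\by+\sigma\bw,
\end{align}
where $\bS$ is an unknown selection matrix and $\bw$ is standard Gaussian noise. Uniqueness was established in \cite{UHV}, and the noise levels at which a permutation $\bS$ can be identified were found in \cite{PWC,LWX}.

Much less is known about computation. The available algorithms need a small dimension \cite{HSS,TP,GWX}, noiseless data \cite{HSS}, or labels that are mostly correct to begin with \cite{SB}. For random permutations in high dimension, \cite{Li} gives evidence of hardness based on low-degree polynomials.

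Haghighatshoar and Caire \cite{HC} introduced \textit{Unlabeled Ordered Sampling} (UOS), in which $\bS$ deletes a fraction $\delta$ of the measurements and keeps the order of the others. One early deletion changes almost every label, so UOS is not a problem of sparse mismatch. For i.i.d.\ Gaussian $\bB$, they derived a \textit{Restricted Isometry Property} (RIP) when $\delta$ and $k/n$ are small constants. They also analyzed an alternating minimization algorithm started from a constant fraction of correct labels. They showed that a random start does not supply such labels for some patterns, and left the construction of a good initialization open.

The application proposed in \cite{HC} is the identification of a linear system observed through a deletion channel. Here $\bB$ is a convolution matrix, and only simulations with $20\%$ of the labels revealed were reported. Toeplitz matrices have also been studied under unknown permutations \cite{HT}, and under outliers with correct timing \cite{XBC}. We know of no earlier polynomial-time guarantee for noisy UOS with an arbitrary pattern, in either Gaussian model, beyond searching for a deletion-free run of order $k$ samples. That search requires $\delta=O(1/k)$.

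\subsection{Contribution}
We address the initialization problem in both models of \cite{HC}.

For convolution matrices we solve it in polynomial time with a \emph{constant} $\delta$ (Theorems \ref{thm:main} and \ref{thm:exact}). The algorithm aligns the output with the input at successively finer time scales. For systems that block low frequencies, it aligns the magnitudes $|x_i|$, which always have usable low-frequency content.

For i.i.d.\ matrices we solve it in time $n^{O(1+k\delta^2)}$, which is polynomial up to $\delta=k^{-1/2}$ (Theorem \ref{thm:spec}). We also prove a degree lower bound that matches the exponent $k\delta^2$ up to logarithms (Theorem \ref{thm:low}). Thus the correlation among the rows, a slight handicap in the simulations of \cite{HC}, becomes a large advantage when no labels are revealed.

Several ingredients have precedents. Coarse-to-fine alignment is familiar from image registration \cite{LK} and frequency marching \cite{BGPS}. Envelopes are used to create low frequencies in seismic inversion \cite{WLW}. Enumeration is combined with spectral ideas for sparse PCA in \cite{DKWB}. Our hard deletion patterns adapt the unpredictable paths of \cite{BPP,HM}, which were applied to a detection problem in \cite{ACHZ}.

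\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, $\otimes$ for the tensor product, $\star$ for convolution, and $\|\cdot\|$ for the Euclidean or spectral norm. An \emph{array} is a finitely supported real function on $\Z^r$, $r\in\{1,2\}$, with the Euclidean inner product. The operator $\bT$ delays all $r$ indices of an array by one, and $\bio$ is the unit impulse at the origin. We set $\rho(\tau)=\min\{1,|\tau|\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Running times count real arithmetic operations.

\section{Statement of the Problem}
\subsection{Basic Setup}
Let $\cS$ be the set of $m\times n$ ordered selection matrices, and let $\bS\in\cS$ keep the indices $s_1<\dots<s_m$. With $\bz=\bB\by$, model \eqref{model} reads $x_i=z_{s_i}+\sigma w_i$. We set $d=n-m$ and $\delta=d/n$. The \emph{offset} $s_i-i$ is nondecreasing in $i$ and lies in $[0,d]$. As in \cite{HC}, $\nu_{\bS,\bS'}$ is the fraction of $i\in[m]$ with $s_i=s_i'$.

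Throughout, $n\ge3$, $\delta\le\frac12$, $\|\by\|=1$ and $\sigma\le K$, where $K\ge2$ is known. The pair $(\by,\bS)$ is arbitrary but does not depend on $(\bB,\bw)$. This covers bursts and periodic losses, as well as random deletions.

\subsection{System Identification}
Until Section \ref{sec:iid} we consider
\begin{align*}
z_t=\sum_{a=0}^{k-1}y_ab_{t-a},\qquad Y(\omega)=\sum_{a=0}^{k-1}y_a\ee^{-\ii a\omega},
\end{align*}
where the known inputs $b_t$, $t\in\Z$, are i.i.d.\ $\mathsf N(0,1)$. In this model we always assume the first condition below. The second is optional and reduces the number of measurements.

\begin{condition}[Bounded peak gain]\label{c1}
$|Y(\omega)|\le K$ for all $\omega$.
\end{condition}
\begin{condition}[Low-frequency gain]\label{c2}
$\frac1{2h}\int_{-h}^h|Y(\omega)|^2d\omega\ge K^{-2}$ for all $h\in(0,1]$.
\end{condition}
Neither condition restricts the phase of $Y$.

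\begin{example}\label{ex:random}
A uniformly random unit vector satisfies both conditions with $K=\log^2k$, with probability $1-o(1)$. To see this, take i.i.d.\ $\mathsf N(0,1/k)$ taps. Then $\max|Y|=O(\sqrt{\log k})$ with high probability. Each average in Condition \ref{c2}, and also $Y(0)^2$, is a nonnegative Gaussian quadratic form with mean one. It is therefore below $a$ with probability at most $C\sqrt a$. Take $a=\log^{-3}k$ and a union bound over the dyadic $h\in[k^{-2},1]$. Intermediate $h$ lose a factor of two. Smaller $h$ are covered by Bernstein's inequality $|Y'|\le k\max|Y|$.
\end{example}

\begin{remark}
Delaying $\by$ by $e$ and adding $e$ to every $s_i$ leaves $\bx$ unchanged. In general, recovery is therefore possible only up to a common delay.
\end{remark}

\begin{remark}
The matrix in \cite{HC} includes the transients of a finite training sequence. After the first and last $k$ samples of $\bx$ are discarded, no sample involves an input outside the training interval. The decoder can draw those inputs itself. This gives our model with $\delta$ increased by $2k/n$.
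\end{remark}

\section{Isometry Property across Scales}
We take $r=1$ if Condition \ref{c2} is assumed and $r=2$ otherwise. The target of the algorithm is the array $\bth=\by^{\otimes r}$.

\subsection{Basic Setup}
Fix a smooth even function $\chi\ge0$ supported in $[-\frac12,\frac12]$ with $\int\chi^2=1$, and let $g=\chi\star\chi$. Then $0\le g\le g(0)=1$, and $g$ vanishes outside $(-1,1)$. Moreover, $g(\tau)=\int\gamma(\xi)\ee^{\ii\xi\tau}d\xi$, where $\gamma$ is an even, rapidly decaying probability density with $\gamma\ge c_0>0$ on $[-1,1]$.

For arrays $\bu,\bv$, let $f_{\bu,\bv}(\omega)=\sum_j\inp{\bT^j\bu}{\bv}\ee^{-\ii j\omega}$. Splitting $\Z^r$ into orbits of $\bT$ writes this as a sum of products $\overline{U(\omega)}V(\omega)$ of Fourier transforms. Hence $f_{\bu,\bu}\ge0$ and $|f_{\bu,\bv}|^2\le f_{\bu,\bu}f_{\bv,\bv}$. For an integer $W\ge1$, define the \emph{correlation at scale $W$} by
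\begin{align}\label{phi}
\phi_W(\bu,\bv;\tau)=\sum_jg(\tau-j/W)\inp{\bT^j\bu}{\bv}
=\int\gamma(\xi)\ee^{\ii\xi\tau}f_{\bu,\bv}(\xi/W)\,d\xi.
\end{align}
Then $\|\bu\|_{(W)}^2:=\phi_W(\bu,\bu;0)$ defines a $\bT$-invariant Euclidean norm, and $\|\bu\|_{(1)}=\|\bu\|$. The two forms in \eqref{phi} give
\begin{gather}
\phi_W(\bT^e\bu,\bT^{e'}\bv;\tau)=\phi_W\big(\bu,\bv;\tau+(e-e')/W\big),\label{shift}\\
|\phi_W(\bu,\bv;\tau)|\le\|\bu\|_{(W)}\|\bv\|_{(W)},\qquad
\|\bu\|_{(W)}^2\le\min\big\{\max f_{\bu,\bu},\,2W\|\bu\|^2\big\}.\label{cs}
\end{gather}
If $\bu$ is an array on $\Z$ with transform $U$, then $f_{\bu,\bu}=|U|^2$ and
\begin{align}\label{square}
f_{\bu\otimes\bu,\bu\otimes\bu}(\omega)=\frac1{2\pi}\int_{-\pi}^{\pi}|U(\omega')U(\omega-\omega')|^2d\omega'\le\|\bu\|^2\max|U|^2.
\end{align}
Thus $f_{\bth,\bth}\le K^2$ for both values of $r$. Differentiating \eqref{phi} and applying Cauchy--Schwarz yields
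\begin{align}\label{deriv}
|\partial_\tau^l\phi_W(\bth,\bv;\tau)|\le CK\|\bv\|_{(W)},\qquad 0\le l\le3.
\end{align}

\subsection{Alignments and Correlation Estimates}
Let $R=\lceil K^{C_1}\rceil$, where $C_1$ is a sufficiently large absolute constant. Let $q_0$ be the least power of two with $q_0\ge k$. Set $W_0=Rq_0$ and $L=6W_0$, so that $L\le12Rk$.

For $q\in\{1,2,4,\dots,q_0\}$, divide $[m]$ into consecutive blocks of length $q$, the last one possibly shorter. Let $\cA_q$ be the set of \emph{alignments} $\alpha\in\Z^m$ for which $\alpha_i-i$ is nondecreasing, is constant on each block, and takes values in $q\Z\cap[-L,d+L]$. Alignments are strictly increasing and take values in $\cT=\{1-L,\dots,n+L\}$. Also, $\cA_q\subseteq\cA_{q/2}$. Since $\binom{a+b}{a}=\sum_j\binom aj\binom bj\le\ee^{2\sqrt{ab}}$, for $q\le n$ we have
\begin{align}\label{count}
q\log|\cA_q|\le3\sqrt{n(d+2L)}.
\end{align}
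We denote by $p_\alpha(e)$ the fraction of $i\in[m]$ with $\alpha_i-s_i=e$.

Let $\bP$ multiply a sequence by the trapezoid that equals $1$ on $[-L,L]$ and decreases linearly to $0$ at $\pm2L$. In frequency, this is convolution with a de la Vall\'ee Poussin kernel, whose normalized $L^1$ norm is at most $3$. By \eqref{cs} and \eqref{square}, the arrays $\bth^e:=(\bP\bT^e\by)^{\otimes r}$ satisfy
\begin{align}\label{taper}
\|\bth^e\|_{(W)}\le3K\ \text{ for all }e,\qquad\bth^e=\bT^e\bth\ \text{ for }|e|\le L-k.
\end{align}
Let $\bb^t=\bP(b_{t-a})_{a\in\Z}$. We define responses and features by
\begin{align*}
r=1:&\quad\tilde x_i=x_i,&\bPhi^t&=\bb^t;\\
r=2:&\quad\tilde x_i=|x_i|-\tfrac1m\textstyle\sum_j|x_j|,&\bPhi^t&=\bb^t\otimes\bb^t-\E[\bb^t\otimes\bb^t].
\end{align*}
The correlation estimates along $\alpha$ are
\begin{align*}
\widehat\bth(\alpha)=\frac1m\sum_i\tilde x_i\bPhi^{\alpha_i},\qquad
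\widehat\by(\alpha)=\frac1m\sum_ix_i\bb^{\alpha_i}.
\end{align*}
We have $\E[x_i\bb^{s_i+e}]=\bP\bT^e\by$. For $r=2$, regressing the Gaussian vector $\bb^{s_i+e}$ on $x_i$ gives
\begin{align}\label{mean}
\E\big[|x_i|\bPhi^{s_i+e}\big]=\lambda\bth^e,\qquad\lambda=\sqrt{\frac2{\pi(1+\sigma^2)}}\ge\frac1{2K}.
\end{align}
For $r=1$ we put $\lambda=1$.

\subsection{Uniform Concentration}
The next result takes the place of the RIP. It says that a wrong alignment does little more than average the delays of $\bth$.

\begin{proposition}\label{prop:rip}
Assume Condition \ref{c1}, and let $r\in\{1,2\}$ and $n\ge(4L)^r\log^{r+1}n$. Fix $W\ge1$ and a nonempty $\cA\subseteq\cA_1$. With probability at least $1-n^{-3}$,
\begin{align}\label{rip}
\max_{\alpha\in\cA}\Big\|\lambda^{-1}\widehat\bth(\alpha)-\sum_ep_\alpha(e)\bth^e\Big\|_{(W)}
\le CK^2\sqrt{\frac{L^r\log^rn+W\log(n|\cA|)}n}.
\end{align}
\end{proposition}
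\begin{proof}
See Appendix \ref{app:rip}.
\end{proof}

For $(\cA,W)=(\cA_q,Rq)$, the growth of $W$ is offset by \eqref{count}. At every scale, the right side of \eqref{rip} is then at most
\begin{align}\label{eta}
\eta:=CK^2\Big(\frac{L^r\log^rn}n+R\sqrt{\delta+\frac{2L}n}\Big)^{1/2}.
\end{align}
The case $r=W=1$, $\cA=\cA_1$ also gives $\|\widehat\by(\alpha)-\bP\sum_ep_\alpha(e)\bT^e\by\|\le\eta$ for all $\alpha\in\cA_1$. We denote by $\mathcal E$ the event that all these bounds hold. Its probability is at least $1-n^{-2}$.

\section{Recovery Algorithm}
The algorithm, which we call \alg, alternates between an alignment $\alpha$ and a template $\bv$. It runs Steps 1 and 2 once from $\bv=\bio$ and once from $\bv=-\bio$.
\begin{enumerate}
\item For $q=q_0,q_0/2,\dots,2$, choose $\alpha\in\cA_q$ maximizing $\phi_{Rq}(\widehat\bth(\alpha),\bv;0)$, and replace $\bv$ by $\widehat\bth(\alpha)$.
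\item For each $\tau\in\{j/R^2:0\le j<R\}$, record as a candidate an $\alpha\in\cA_1$ maximizing $\phi_R(\widehat\bth(\alpha),\bv;\tau)$.
\item Among the $2R$ candidates, return the $\widehat\alpha$ with the largest $\|\widehat\by(\widehat\alpha)\|$, together with $\widehat\by(\widehat\alpha)$.
\end{enumerate}
The fractional lags in Step 2 break ties between adjacent integer delays.

Each objective equals $\frac1m\sum_i\tilde x_iV_{\alpha_i}$, where $V_t=\phi_{Rq}(\bPhi^t,\bv;\tau)$. As in \cite{HC}, it is maximized by Dynamic Programming. The best score of the first $j$ blocks with last offset $\Delta$ obeys
\begin{align*}
\mathsf M_{j,\Delta}=\sum_{i\in\text{block }j}\tilde x_iV_{i+\Delta}+\max_{\Delta'\le\Delta}\mathsf M_{j-1,\Delta'},\qquad\mathsf M_{0,\Delta}=0.
\end{align*}
In the regime of Proposition \ref{prop:rip}, every template and feature has at most $n$ nonzero components. Hence \alg\ runs in time polynomial in $n$, with an absolute exponent. It uses neither $\sigma$ nor $\|\by\|$.

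\section{Performance Analysis}
We show that, on $\mathcal E$, every iteration concentrates the errors $\alpha_i-s_i$ around one delay. This delay may change between iterations, but its total movement is bounded.

\subsection{Shape of the Correlation Peak}
\begin{lemma}\label{lem:peak}
There is a $\kappa=cK^{-10}\le1$ with the following property. If $f_{\bu,\bu}\le K^2$ and $\|\bu\|_{(W)}^2\ge c_0K^{-2}$, then $\Gamma(\tau)=\phi_W(\bu,\bu;\tau)$ satisfies, for all $\tau\in\R$,
\begin{align*}
\Gamma(0)-\Gamma(\tau)\ge\kappa\rho(\tau)^2,\qquad|\Gamma'''(\tau)|\le1/\kappa.
\end{align*}
The hypotheses hold for $\bu=\bth$ and $\bu=\bio$ at every scale, and for $\bu=\by$ at $W=1$.
\end{lemma}
\begin{proof}
Fix $\tau\ne0$ and $a\in(0,1]$. Let $\mathcal N$ be the set of $\xi$ for which $\xi\tau$ is within $a\rho(\tau)$ of $2\pi\Z$. It consists of intervals of length $2a\min\{1,1/|\tau|\}$ centered at the points $2\pi j/\tau$. Since $\gamma(\xi)\le C/(1+\xi^2)$,
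\begin{align*}
\int_{\mathcal N}\gamma\le Ca\min\{1,1/|\tau|\}(1+|\tau|)\le Ca.
\end{align*}
For $a=cK^{-4}$, the set $\mathcal N$ therefore carries at most half of $\Gamma(0)=\int\gamma(\xi)f_{\bu,\bu}(\xi/W)d\xi$. Outside $\mathcal N$ we have $1-\cos\xi\tau\ge ca^2\rho(\tau)^2$. This proves the first inequality. The second follows from $|\Gamma'''|\le CK^2$.

For the last claim, only the lower bound on $\|\bth\|_{(W)}$ needs checking. If $r=1$, it follows from Condition \ref{c2} with $h=1/W$. If $r=2$, no further condition is needed, because
\begin{align}\label{envelope}
\|\bth\|_{(W)}^2=\sum_jg(j/W)\inp{\bT^j\by}{\by}^2\ge1.
\end{align}
This completes the proof.
\end{proof}

\subsection{Locked Templates}
Put $\beta=\kappa^5/64$. This number does not depend on $R$.

\begin{definition}
An array $\bv$ is \emph{locked at $\tau^*$ on scale $W$} if $\|\bv\|_{(W)}\le2K$ and there is a number $\phi^*$ such that, for all $e\in\Z$ and $\tau\in[0,1]$,
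\begin{align}\label{lock}
\beta\,\rho\Big(\tau+\frac eW-\tau^*\Big)^2\le\phi^*-\phi_W(\bth^e,\bv;\tau)\le\beta^{-1}\rho\Big(\tau+\frac eW-\tau^*\Big)^2.
\end{align}
\end{definition}

\begin{lemma}\label{lem:lock}
Let $\epsilon_0=c\beta/K$ with $c$ sufficiently small.

\noindent(i) Suppose $W\le W_0$, $|e_0|\le2W_0$ and $\|\bv-\bT^{e_0}\bth\|_{(W)}\le\epsilon_0$. Then $\bv$ is locked on scale $W$ at a point $\tau^*$ with $|\tau^*-e_0/W|\le\frac12$.

\noindent(ii) A positive multiple of $\bio$ or of $-\bio$ is locked on scale $W_0$ at a point $\tau^*$ with $|\tau^*|\le\frac12$.
\end{lemma}
\begin{proof}
(i) Clearly $\|\bv\|_{(W)}\le2K$. Let $\Gamma(\tau)=\phi_W(\bth,\bth;\tau)$ and $\psi(\tau)=\phi_W(\bth,\bv;\tau+e_0/W)$. By \eqref{shift} and \eqref{deriv},
\begin{align}\label{close}
|\psi-\Gamma|\le\beta,\qquad|\psi''-\Gamma''|\le\beta.
\end{align}
Lemma \ref{lem:peak} gives $\Gamma''(0)\le-2\kappa$ and $|\Gamma'''|\le1/\kappa$. Hence $\psi''(\tau)\le-\kappa$ for $|\tau|\le\kappa^2/2$. For $|\tau|\ge\kappa^2/4$, the same lemma gives
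\begin{align*}
\psi(0)-\psi(\tau)\ge\kappa^5/16-2\beta=2\beta.
\end{align*}
So $\psi$ attains its maximum $\phi^*$ at a point $\tau_1$ with $|\tau_1|<\kappa^2/4$, and
\begin{align*}
2\beta\rho(\tau-\tau_1)^2\le\phi^*-\psi(\tau)\le CK^2\rho(\tau-\tau_1)^2\qquad(\tau\in\R).
\end{align*}
The upper bound uses $\psi'(\tau_1)=0$ and \eqref{deriv}. We may choose the constant in $\kappa$ small enough that $CK^2\le\beta^{-1}$. Set $\tau^*=\tau_1+e_0/W$. For $|e|\le L-k$, inequality \eqref{lock} now follows from \eqref{shift} and \eqref{taper}.

If $|e|>L-k$, then $|e-e_0|>3W_0\ge2W+k$, and the factor $\rho$ in \eqref{lock} equals one. The supports of $\bth^e$ and $\bT^{e_0}\bth$ are so far apart that $\phi_W(\bth^e,\bT^{e_0}\bth;\tau)=0$. Hence $|\phi_W(\bth^e,\bv;\tau)|\le3K\epsilon_0\le\beta$. Since $\psi$ has compact support, $2\beta\le\phi^*\le CK^2$. This gives \eqref{lock} in the remaining case.

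(ii) If $r=1$, then $Y(0)\ne0$ by Condition \ref{c2}. Bernstein's inequality $|Y'|\le kK$ gives
\begin{align*}
\|Y(0)\bio-\by\|_{(W_0)}\le CKk/W_0\le CK/R\le\epsilon_0,
\end{align*}
so (i) applies with $e_0=0$. If $r=2$, then
\begin{align*}
\psi(\tau):=\phi_{W_0}(\bth,\bio;\tau)=\sum_ay_a^2\,g(\tau+a/W_0).
\end{align*}
Thus $\psi$ and $\psi''$ are within $C/R\le\beta$ of $g$ and $g''$. This is \eqref{close} with $\Gamma=g=\phi_{W_0}(\bio,\bio;\cdot)$. Also, $\phi_{W_0}(\bth^e,\bio;\tau)=0$ for $|e|>L-k$ and $\tau\in[0,1]$. The argument for (i) now applies with $e_0=0$.
\end{proof}

\subsection{Evolution across Scales}
Multiplying a template by a positive number changes no maximizer. In the analysis we therefore start from the template of Lemma \ref{lem:lock}(ii), and write the update as $\bv=\lambda^{-1}\widehat\bth(\alpha)$. On $\mathcal E$, inequality \eqref{cs} gives
\begin{align}\label{score}
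\Big|\lambda^{-1}\phi_{Rq}(\widehat\bth(\alpha),\bv;\tau)-\sum_ep_\alpha(e)\phi_{Rq}(\bth^e,\bv;\tau)\Big|\le2K\eta
\end{align}
for all $\alpha\in\cA_q$ and all $\bv$ locked on scale $Rq$. In particular, $\bv$ may depend on the data.

\begin{proposition}\label{prop:evol}
Suppose that $\mathcal E$ holds and $\eta\le1/R$. In one of the two runs, for every $q=q_0,\dots,2,1$, the template used on scale $W=Rq$ is locked at a point $\tau^*$ with $|W\tau^*|\le2W_0-W$.
\end{proposition}
\begin{proof}
The case $q=q_0$ is Lemma \ref{lem:lock}(ii). Suppose the claim holds for some $q\ge2$. Let $e_0$ be an integer nearest to $W\tau^*$, so that $|e_0|\le2W_0-W$. Define
\begin{align*}
\mathsf V(\alpha)=\sum_ep_\alpha(e)\rho(e/W-\tau^*)^2.
\end{align*}

We first construct a good competitor $\alpha'\in\cA_q$. On the block with first index $i_0$, set
\begin{align*}
\alpha_i'-i=q\big\lfloor(s_{i_0}-i_0+e_0)/q\big\rfloor.
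\end{align*}
Then $|\alpha_i'-s_i-e_0|$ is at most $q-1$ plus the increase of the true offset over that block. These increases sum to at most $d$. The average of $|\alpha_i'-s_i-e_0|$ is therefore at most $q-1+qd/m\le2q-1$. As $\rho(\tau)^2\le|\tau|$, we obtain $\mathsf V(\alpha')\le2/R$.

Let $\alpha$ be the maximizer chosen in Step 1. Comparing it with $\alpha'$ through \eqref{lock} and \eqref{score} gives
\begin{align}\label{disp}
\beta\mathsf V(\alpha)\le\beta^{-1}\mathsf V(\alpha')+4K\eta,\qquad\text{so}\qquad\mathsf V(\alpha)\le\frac{6K}{\beta^2R}.
\end{align}
Next, for every $e$,
\begin{align*}
\|\bth^e-\bT^{e_0}\bth\|_{(W/2)}\le CK\rho\big((e-e_0)/W\big).
\end{align*}
For $|e-e_0|>W$, this follows from \eqref{taper}. Otherwise $\bth^e=\bT^e\bth$, and the squared norm equals $2\Gamma(0)-2\Gamma(2(e-e_0)/W)$. Here $\Gamma=\phi_{W/2}(\bth,\bth;\cdot)$ is even and $|\Gamma''|\le CK^2$, which gives the bound.

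Since $\alpha\in\cA_{q/2}$, the event $\mathcal E$ also controls $\widehat\bth(\alpha)$ on scale $W/2$. Averaging over $p_\alpha$ gives
\begin{align*}
\|\lambda^{-1}\widehat\bth(\alpha)-\bT^{e_0}\bth\|_{(W/2)}\le\eta+CK\big(\sqrt{\mathsf V(\alpha)}+1/R\big).
\end{align*}
By \eqref{disp}, the right side is at most $\epsilon_0$ when $C_1$ is large enough. By Lemma \ref{lem:lock}(i), the new template is locked on scale $W/2$ at a point $\tau'$ with $|W\tau'/2|\le|e_0|+W/4\le2W_0-W/2$.
\end{proof}

\subsection{Guarantee for Signal Recovery}
\begin{theorem}[Recovery without initialization]\label{thm:main}
There is an absolute constant $C_0$ such that the following holds. Let $\by$ satisfy Condition \ref{c1}. Take $r=2$, or take $r=1$ if Condition \ref{c2} also holds. Let $\epsilon\in(0,\frac12]$, $\sigma\le K$, and
\begin{align}\label{regime}
\delta\le(\epsilon/K)^{C_0},\qquad n\ge(K/\epsilon)^{C_0}k^r\log^{r+1}n.
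\end{align}
Then, for every $\bS\in\cS$, with probability at least $1-1/n$ there is an integer $e$ such that the output of \alg\ satisfies
\begin{align*}
\#\{i:\widehat\alpha_i\ne s_i+e\}\le\epsilon m,\qquad\|\widehat\by(\widehat\alpha)-\bT^e\by\|\le\epsilon.
\end{align*}
\end{theorem}
\begin{proof}
By \eqref{eta} and \eqref{regime}, a large $C_0$ makes $\eta$ smaller than any prescribed fixed power of $\epsilon/K$. It also ensures the hypothesis of Proposition \ref{prop:rip}. We work on $\mathcal E$, in the run given by Proposition \ref{prop:evol}.

The last template is locked at some $\tau^*$ on scale $R$. There are a lag $\tau$ from Step 2 and an integer $e_0$ with $|\tau+e_0/R-\tau^*|\le R^{-2}$, and then $|e_0|\le2W_0$. By \eqref{lock}, every $e\ne e_0$ satisfies
\begin{align*}
\phi_R(\bth^{e_0},\bv;\tau)-\phi_R(\bth^e,\bv;\tau)\ge\frac\beta{4R^2}-\frac1{\beta R^4}\ge\frac\beta{8R^2}.
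\end{align*}
The alignment $(s_i+e_0)_i$ belongs to $\cA_1$. Comparing it with the candidate $\alpha$ for this lag, through \eqref{score}, gives
\begin{align*}
1-p_\alpha(e_0)\le\eta_1:=32KR^2\eta/\beta.
\end{align*}
Consequently, $\|\widehat\by(\widehat\alpha)\|\ge\|\widehat\by(\alpha)\|\ge1-3\eta_1$.

Write $p=p_{\widehat\alpha}$. As $\bP$ is a contraction, $\|\sum_ep(e)\bT^e\by\|\ge1-4\eta_1$. Lemma \ref{lem:peak} with $\bu=\by$ and $W=1$ shows that $\inp{\bT^j\by}{\by}\le1-\kappa$ for $j\ne0$. Therefore
\begin{align*}
1-8\eta_1\le\Big\|\sum_ep(e)\bT^e\by\Big\|^2\le1-\kappa\Big(1-\sum_ep(e)^2\Big).
\end{align*}
Hence some $e$ has $p(e)\ge1-\eta_2$, where $\eta_2=8\eta_1/\kappa$. For this $e$, we have $\|\widehat\by(\widehat\alpha)-\bP\bT^e\by\|\le3\eta_2$, and so $\|\bP\bT^e\by\|\ge1-4\eta_2$. Since the taper takes values in $[0,1]$,
\begin{align*}
\|\bT^e\by-\bP\bT^e\by\|^2\le1-\|\bP\bT^e\by\|^2\le8\eta_2.
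\end{align*}
Finally, $\eta_2\le K^C\eta\le c\epsilon^2$, which proves both claims.
\end{proof}

The remaining wrong labels act as sparse outliers, and $l_1$ regression \cite{CT,XBC} removes them. Let $\widetilde\by$ minimize $\sum_i|x_i-(\bu\star b)_{\widehat\alpha_i}|$ over all $\bu$ supported in $[-3L,3L]$. This is a linear program.

\begin{theorem}[Recovery at the noise level]\label{thm:exact}
Under the hypotheses of Theorem \ref{thm:main} with $r=2$ and $\epsilon=1/512$, with probability at least $1-2/n$ we have $\|\widetilde\by-\bT^e\by\|\le8\sigma$ for some integer $e$. In particular, noiseless recovery is exact up to a delay.
\end{theorem}
\begin{proof}
Take $e$ from Theorem \ref{thm:main}. Since $\bP\bT^e\by\ne0$, the vector $\bT^e\by$ is supported in $[-3L,3L]$ and is thus feasible.

Split $\cT$ into residue classes modulo $6L+1$. In each class, the rows $(b_{t-a})_{|a|\le3L}$ form an i.i.d.\ Gaussian matrix $\bG$ with $N\ge C(L+\log n)$ rows, by \eqref{regime}. With probability $1-\ee^{-cN}$, the standard bounds $\|\bG\|\le2\sqrt N$ and $\|\bG\bh\|_1\ge N\|\bh\|/2$ hold for all $\bh$. Summing over the classes, with $\bh=\widetilde\by-\bT^e\by$, gives
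\begin{align*}
\sum_{t\in\cT}|(\bh\star b)_t|\ge\tfrac12|\cT|\,\|\bh\|,\qquad\sum_{t\in\cT}(\bh\star b)_t^2\le4|\cT|\,\|\bh\|^2.
\end{align*}
Let $\mathcal G=\{\widehat\alpha_i:\widehat\alpha_i=s_i+e\}$. Then $|\cT\setminus\mathcal G|\le\epsilon m+d+2L\le|\cT|/256$. By Cauchy--Schwarz, $\cT\setminus\mathcal G$ contributes at most $|\cT|\|\bh\|/8$ to the first sum. The optimality of $\widetilde\by$ and the triangle inequality now give
\begin{align*}
\tfrac14|\cT|\,\|\bh\|\le\sum_{t\in\mathcal G}|(\bh\star b)_t|-\sum_{t\in\cT\setminus\mathcal G}|(\bh\star b)_t|\le2\sigma\|\bw\|_1.
\end{align*}
The result follows because $\|\bw\|_1\le m$ with probability $1-\ee^{-cm}$.
\end{proof}

\section{Independent Measurements}\label{sec:iid}
We now let $\bB$ have i.i.d.\ $\mathsf N(0,1)$ components, and we drop Conditions \ref{c1} and \ref{c2}. Write $\bB=\bz\by^\tp+\bB_\perp$, where $\bB_\perp=\bB(\bI-\by\by^\tp)$ is independent of $(\bz,\bx)$. Let $\mathbb P_0$ be the law under which $\bx\sim\mathsf N(0,(1+\sigma^2)\bI)$ is independent of $\bB$.

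\subsection{Basic Setup}
\begin{proposition}\label{prop:iid}
Let $\log n\le k\le n$. With probability at least $1-n^{-2}$, all $\bS'\in\cS$ satisfy
\begin{align*}
\Big\|\frac1m\bB^\tp\bS'^\tp\bx-\nu_{\bS,\bS'}\by\Big\|\le\zeta:=CK\big(k/n+\sqrt\delta\big)^{1/2}.
\end{align*}
Under $\mathbb P_0$, the same holds with $\nu_{\bS,\bS'}$ replaced by zero.
\end{proposition}
\begin{proof}
Put $u=Ck+\log|\cS|\le Ck+2n\sqrt\delta$, and fix $\bS'$. The component of $\bB^\tp\bS'^\tp\bx$ along $\by$ is $\inp{\bS'\bz}{\bx}$. This is a quadratic form in $(\bz,\bw)$ with mean $m\nu_{\bS,\bS'}$ and spectral norm at most $2K$. By Bernstein's concentration inequality, it deviates by at most $CK\sqrt{nu}$, except with probability $2\ee^{-u}$.

Given $\bx$, the orthogonal component is $\mathsf N(0,\|\bx\|^2(\bI-\by\by^\tp))$. Its norm is at most $C\|\bx\|\sqrt u$, except with probability $\ee^{-u}$. Also, $\|\bx\|\le CK\sqrt n$, except with probability $\ee^{-n}$. A union bound proves the first claim. Under $\mathbb P_0$, the whole vector is $\mathsf N(0,\|\bx\|^2\bI)$ given $\bx$, and the same estimate applies.
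\end{proof}

In contrast with Proposition \ref{prop:rip}, a sample whose label is wrong by a single position contributes nothing to the mean.

\subsection{Spectral Initialization}
\begin{theorem}\label{thm:spec}
There is an absolute constant $C_0$ such that the following holds. Let $\epsilon\in(0,\frac12]$, $k\ge\log n$, $\delta\le(\epsilon/K)^{C_0}$ and $n\ge(K/\epsilon)^{C_0}k$. There is an algorithm with running time $n^{C(1+(K/\epsilon)^4k\delta^2)}$ that, for every $(\by,\bS)$, returns with probability at least $1-1/n$ a pair $(\widehat\by,\widehat\bS)$ with
\begin{align*}
\|\widehat\by-\by\|\le\epsilon,\qquad\nu_{\bS,\widehat\bS}\ge1-\epsilon.
\end{align*}
\end{theorem}
\begin{proof}
Let $M=\lceil C_2K^2k/\epsilon^2\rceil$ with $C_2$ large, and let $d_0=\lfloor4\delta M\rfloor+1\le k$. There are at least $n/(4M)$ disjoint windows of $M$ consecutive samples of $\bx$. Over one of them, the true offset increases by at most $d_0$. Cut each window into $4d_0$ \emph{cells} of length at most $M/(2d_0)$. Group consecutive cells into $J\le1+4d_0^2/k$ \emph{parts}, each with at most $\lceil k/d_0\rceil$ cells.

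A \emph{guess} consists of a window and integers $0\le\Delta_0\le\dots\le\Delta_J\le\min\{d,\Delta_0+d_0\}$. For each cell $I$ in part $j$ and each integer $\Delta\in[\Delta_{j-1},\Delta_j]$, form the vector in $\R^n$ that has $x_i$ at position $i+\Delta$ for $i\in I$, and zeros elsewhere. Let $\bPi$ be the projector onto the span of these vectors. Its rank is at most $4d_0+\lceil k/d_0\rceil d_0\le6k$. The number of guesses is at most
\begin{align*}
n^2\binom{d_0+J}J\le\min\{n^{2+J},\ee^{Ck}\}.
\end{align*}

The algorithm selects the guess with the largest $\|\bPi\bB\|$ and takes a top right singular vector $\bv$ of $\bPi\bB$. It then maximizes $\inp{\bx}{\widehat\bS\bB\widehat\by}$ over $\widehat\by=\pm\bv$ and $\widehat\bS\in\cS$ by Dynamic Programming. The bound on $J$ gives the running time.

All the projectors are independent of $\bB_\perp$. By the Gaussian spectral norm bound and a union bound, $\|\bPi\bB_\perp\|\le C\sqrt k$ for all guesses with probability at least $1-n^{-2}$. This constant does not depend on $C_2$.

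In the good window, consider the guess given by the true offsets at the start of each part and at the last sample. The offset is constant on all but at most $d_0$ cells, and the constant cells contain at least $M/2$ samples. Let $\bu$ have $x_i$ at position $s_i$ for these samples, and zeros elsewhere. Then $\bu$ lies in the range of the corresponding $\bPi$. With probability at least $1-n^{-2}$, we have $\inp{\bu}{\bz}\ge M/4$ and $\|\bu\|\le2K\sqrt M$. For this guess, and hence for the selected one, $\|\bPi\bB\|\ge\sqrt M/(8K)$.

Let $\bu'$ be the left singular vector paired with $\bv$. It lies in the range of the selected $\bPi$, so $\|\bPi\bB\|(\bI-\by\by^\tp)\bv=\bB_\perp^\tp\bu'$. Therefore
\begin{align*}
\|(\bI-\by\by^\tp)\bv\|\le CK\sqrt{k/M}\le\epsilon/2,
\end{align*}
and $|\inp{\bv}{\by}|\ge1-\epsilon^2/4$. By Proposition \ref{prop:iid}, the final maximizer satisfies
\begin{align*}
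\nu_{\bS,\widehat\bS}\inp{\widehat\by}{\by}\ge1-\epsilon^2/4-2\zeta\ge1-\epsilon^2/2.
\end{align*}
Both claims follow.
\end{proof}

\subsection{Lower Bound for Polynomials}
We first construct deletion patterns that rarely agree with any fixed guess. The dyadic construction follows \cite{HM}.

\begin{lemma}\label{lem:path}
Let $d\ge1$ and $\Lambda=C\log^2n/\delta$. There is a distribution of $\bS$ on $\cS$ such that, for every fixed $\bS'$, the number of agreements $N=m\nu_{\bS,\bS'}$ satisfies $\E\binom Nj\le\Lambda^j$ for all $j\ge1$.
\end{lemma}
\begin{proof}
Let $J=\lfloor\log_2m\rfloor+1$. Give each dyadic integer interval $I=(l2^j,(l+1)2^j]$, $0\le j<J$, an independent variable $U_I$ that is uniform on $[0,1]$. Set
\begin{align*}
\Delta(i)=\frac\delta J\sum_IU_I\,\big|I\cap[i]\big|,\qquad s_i=i+\lfloor\Delta(i)\rfloor.
\end{align*}
This is a valid pattern, since $\Delta$ is nondecreasing and $\Delta(m)\le\delta m\le d$.

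For $0\le i<i'\le m$, the interval $(i,i']$ contains a dyadic $I$ with $|I|\ge(i'-i)/4$. The variables other than $U_I$ determine $s_1,\dots,s_i$. Given them, $\Delta(i')$ is uniform on an interval of length $\delta|I|/J$. Hence
\begin{align*}
\mathbb P[s_{i'}=s'_{i'}\mid s_1,\dots,s_i]\le\frac{4J}{\delta(i'-i)}.
\end{align*}
Multiply these bounds along $0<i_1<\dots<i_j$ and sum over the gaps. This gives $\E\binom Nj\le(4J(1+\log m)/\delta)^j$.
\end{proof}

Let $\mathbb P_1$ be the law of $(\bx,\bB)$ in \eqref{model} when $\bS$ has this distribution and $\by$ is an independent uniform unit vector.

\begin{theorem}\label{thm:low}
Let $d\ge1$ and $\sigma\ge0$, and suppose that $\varepsilon_D:=CD\log^4n/(k\delta^2)\le\frac12$. Every polynomial $F$ of degree at most $D$ in the components of $(\bx,\bB)$ satisfies
\begin{align*}
|\E_1F-\E_0F|^2\le2\varepsilon_D\operatorname{Var}_0F.
\end{align*}
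\end{theorem}
\begin{proof}
See Appendix \ref{app:low}.
\end{proof}

\begin{remark}\label{rem:test}
This detection problem is no harder than initialization. Suppose a procedure finds an $\bS'$ with $\nu_{\bS,\bS'}>2\zeta$. By Proposition \ref{prop:iid}, with high probability $\|\bB^\tp\bS'^\tp\bx\|>\zeta m$, whereas under $\mathbb P_0$ no $\bS'$ passes this test. Similarly, a unit vector $\bu$ with $|\inp{\bu}{\by}|>2\zeta$ gives a test through $\max_{\bS'}|\inp{\bx}{\bS'\bB\bu}|$, which Dynamic Programming computes.
\end{remark}

\section{Discussion and Further Remarks}
The two models can be compared on the same signals and patterns. Let $\by$ be uniform on the sphere and $\sigma=1$. Let $n\approx k\log^Ck$ and $\delta\approx\log^{-C}k$ for a large constant $C$. For a convolution matrix, Example \ref{ex:random} and Theorem \ref{thm:main} give recovery in polynomial time. For an i.i.d.\ matrix, Theorem \ref{thm:spec} shows that the data still determine the signal. Yet by Theorem \ref{thm:low}, separating $\mathbb P_1$ from $\mathbb P_0$ requires degree $k/\log^{O(1)}k$.

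Theorem \ref{thm:low} is a statement about polynomials, and it is not a lower bound against all algorithms. Under the usual heuristic that degree $D$ corresponds to time $\exp(D)$, up to logarithms in the exponent \cite{KWB}, it and Remark \ref{rem:test} indicate that Theorem \ref{thm:spec} is essentially optimal. They also indicate that the initialization sought in \cite{HC} cannot be computed efficiently for all patterns when $\bB$ is i.i.d.\ and $\delta$ is constant. The heuristic has exceptions \cite{BHJK}, including lattice algorithms for noiseless data \cite{HSS}.

Our guarantees have limits as well. The exponent $C_0$ is large, so the admissible $\delta$ is small, and we make no claim about practical performance. The deletion pattern may not depend on the measurements, whereas an RIP allows this. We do not know whether Condition \ref{c1} can be removed. We also do not know whether about $k^2$ measurements are needed for efficient recovery without Condition \ref{c2}.

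\section{Conclusion}
We showed that a linear system with a bounded peak gain can be identified in polynomial time from a white Gaussian input, after any fixed small constant fraction of its outputs has been deleted at unknown positions. The proof rests on the fact that, under convolution, an approximate alignment reveals a blurred signal, which suffices to refine the alignment. Independent measurements lack this property. For them, we obtained an algorithm and a degree lower bound that meet, up to logarithms, at the deletion fraction $k^{-1/2}$.

\appendices
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:rip}}\label{app:rip}
Let $\ell=\lceil3\log n\rceil$, and write $\|X\|_{L^\ell}=(\E|X|^\ell)^{1/\ell}$. Besides Gaussian concentration and hypercontractivity, we use two known inequalities.

The first is \cite[Thm.~A.1]{CGT}. Let $\mathbf Z^j$ be independent positive semidefinite matrices of order $N\ge3$, and let $\ell\ge2\log N$. Then
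\begin{align}\label{cgt}
\Big\|\,\big\|\textstyle\sum_j\mathbf Z^j\big\|\,\Big\|_{L^\ell}\le C\big\|\textstyle\sum_j\E\mathbf Z^j\big\|+C\ell\,\big\|\max_j\|\mathbf Z^j\|\,\big\|_{L^\ell}.
\end{align}
The second is the Maurey--Pisier inequality \cite[Thm.~2.2]{Pis}. Let $\bG,\bG'$ be independent standard Gaussian vectors. Let $F$ be a locally Lipschitz map into a finite-dimensional normed space, with $F(\bG)$ integrable, and let $DF$ be its derivative. Then
\begin{align}\label{pisier}
\big\|\,\|F(\bG)-\E F(\bG)\|\,\big\|_{L^\ell}\le\frac\pi2\,\big\|\,\|DF(\bG)\bG'\|\,\big\|_{L^\ell}.
\end{align}

Let $\bG$ collect $\bw$ and the relevant inputs. Primes denote quantities formed from independent copies of $\bG$. Both $\bx$ and $\bb^t$ are linear in $\bG$, and Condition \ref{c1} gives
\begin{align}\label{cov}
\operatorname{Cov}(\bx)\preceq(K^2+\sigma^2)\bI\preceq2K^2\bI.
\end{align}
For $\ba\in\R^m$ and a family of arrays $\bPsi=(\bPsi^t)_{t\in\cT}$, put
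\begin{align*}
[\ba;\bPsi]=\Big(\frac1m\sum_ia_i\bPsi^{\alpha_i}\Big)_{\alpha\in\cA}.
\end{align*}
For a random collection of arrays indexed by $\cA$, let $\tn{\cdot}$ be the $L^\ell$ norm of its largest $\|\cdot\|_{(W)}$ norm. Set
\begin{align*}
\mathsf B=K\sqrt{\frac{(L\ell)^r+W(\ell+\log|\cA|)}n}.
\end{align*}

\emph{Step 1: the features.} Let $\bPsi^t=\bPhi^t$. When $r=2$, we also allow $\bPsi^t=\bb^t\otimes\bb'^t$. Regard $\bPsi$ as the matrix whose rows are the vectorized $\bPsi^t$. We claim that
\begin{align}\label{features}
\Big\|\sum_{t\in\cT}\|\bPsi^t\|_{(W)}^2\Big\|_{L^\ell}\le Cn(L\ell)^r,\qquad\big\|\,\|\bPsi\|^2\big\|_{L^\ell}\le Cn.
\end{align}
Components of $\bPsi^t$ whose indices have different sums are uncorrelated. Thus $\E\inp{\bT^j\bPsi^t}{\bPsi^t}=0$ for $j\ne0$, and $\E\|\bPsi^t\|_{(W)}^2=\E\|\bPsi^t\|^2\le CL^r$. Hypercontractivity for Hilbert-valued polynomials of degree $r$, together with $|\cT|\le2n$, gives the first bound.

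For the second, divide $\cT$ into consecutive segments of length $4L$, the last one possibly shorter. The matrix $\mathbf X$ whose rows are the $\bb^t$ of one segment is a tapered submatrix of a Gaussian circulant matrix of order $8L$. The eigenvalues of that circulant are complex Gaussian with variance $8L$. Hence $\|\,\|\mathbf X\|\,\|_{L^{4\ell}}\le C\sqrt{L\ell}$.

For $r=2$, the uncentered feature rows of a segment form a submatrix of $\mathbf X\otimes\mathbf X$ or $\mathbf X\otimes\mathbf X'$. Centering at most doubles the $L^{2\ell}$ norm of its spectral norm. In all cases, the contribution $\mathbf Z^j$ of segment $j$ to $\bPsi^\tp\bPsi$ therefore satisfies $\|\,\|\mathbf Z^j\|\,\|_{L^\ell}\le C(L\ell)^r$. Taking the maximum over segments costs at most a factor $n^{1/\ell}\le C$.

The even segments are independent, and so are the odd ones. Also, $\E\inp{\bPsi^t}{\bu}^2\le2\|\bu\|^2$ for all $\bu$. Applying \eqref{cgt} to each parity gives the bound $C(n+L^r\ell^{r+1})\le Cn$.

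\emph{Step 2: independent responses.} Let $\bPsi$ be distributed as in Step 1, and let $\bc$ be random with $|c_i|\le1$. Let $\bx^*$ be a copy of $\bx$ independent of $(\bc,\bPsi)$. With componentwise multiplication, we claim that
\begin{align}\label{fresh}
\tn{[\bc\,\bx^*;\bPsi]}\le C\mathsf B.
\end{align}
Condition on $(\bc,\bPsi)$. Each member of the collection is then a centered Gaussian vector in the Euclidean space with norm $\|\cdot\|_{(W)}$. By \eqref{cov}, \eqref{cs} and the injectivity of $\alpha$, its covariance has trace and spectral norm at most
\begin{align*}
\frac{2K^2}{m^2}\sum_{t\in\cT}\|\bPsi^t\|_{(W)}^2\qquad\text{and}\qquad\frac{4K^2W}{m^2}\|\bPsi\|^2.
\end{align*}
By Gaussian concentration and a union bound, the conditional $L^\ell$ norm of the maximum is at most
\begin{align*}
\frac{CK}m\Big[\Big(\sum_{t\in\cT}\|\bPsi^t\|_{(W)}^2\Big)^{1/2}+\|\bPsi\|\sqrt{W(\ell+\log|\cA|)}\Big].
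\end{align*}
Together with \eqref{features}, this proves \eqref{fresh}.

\emph{Step 3: removing the dependence.} If $r=1$, the derivative of $[\bx;\bb]$ in the direction $\bG'$ is $[\bx';\bb]+[\bx;\bb']$. Both terms are covered by \eqref{fresh}. By \eqref{pisier}, $\tn{[\bx;\bb]-\E[\bx;\bb]}\le C\mathsf B$.

If $r=2$, let $a_i=|x_i|-\E|x_i|$ and $c_i=\operatorname{sign}x_i$. We apply \eqref{pisier} three times, always in $\bG$ and conditionally on the copies already introduced.
\begin{enumerate}
\item The derivative of $[\ba;\bPhi]$ in the direction $\bG'$ is
\begin{align*}
[\bc\,\bx';\bPhi]+[\ba;\bb\otimes\bb']+[\ba;\bb'\otimes\bb].
\end{align*}
The last two terms have equal norms, since transposition is an isometry that commutes with $\bT$.
\item The term $[\ba;\bb\otimes\bb']$ is odd in $\bG$, so its conditional mean is zero. Its derivative in the direction $\bG''$ is
\begin{align*}
[\bc\,\bx'';\bb\otimes\bb']+[\ba;\bb''\otimes\bb'].
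\end{align*}
\item The term $[\ba;\bb''\otimes\bb']$ has conditional mean zero because $\E\ba=0$. Its derivative in the direction $\bG'''$ is $[\bc\,\bx''';\bb''\otimes\bb']$.
\end{enumerate}
Every term containing $\bc$ is covered by \eqref{fresh}. Therefore $\tn{[\ba;\bPhi]-\E[\ba;\bPhi]}\le C\mathsf B$.

It remains to account for the empirical centering. We have $\tilde x_i=a_i-\bar a$, where $\bar a=\frac1m\sum_ia_i$. By \eqref{cov}, $\bar a$ is a centered $K\sqrt{2/m}$-Lipschitz function of $\bG$. Hence $\|\bar a\|_{L^{2\ell}}\le CK\sqrt{\ell/n}$. Moreover, $\|\frac1m\sum_i\bPhi^{\alpha_i}\|_{(W)}\le\sqrt{2W/m}\,\|\bPhi\|$ for every $\alpha$. By \eqref{features} and H\"older's inequality, the centering contributes at most $CK\sqrt{W\ell/n}\le C\mathsf B$.

For both values of $r$, the mean subtracted above equals $\lambda\sum_ep_\alpha(e)\bth^e$; see \eqref{mean}. Markov's inequality, with $\ee^{-\ell}\le n^{-3}$ and $\lambda^{-1}\le2K$, now gives \eqref{rip}.\hfill$\square$

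\subsection{Proof of Theorem \ref{thm:low}}\label{app:low}
Let $\varsigma=\sqrt{1+\sigma^2}$, and use the lifted signal $\bH=\by^\tp\otimes\bS$ of \cite{HC}. Given $\bH$, the vectors $\bx/\varsigma$ and $\operatorname{vec}\bB$ are jointly Gaussian. Each is standard, and their cross-covariance is $\bH/\varsigma$.

Let $h_\mu$ be the Hermite polynomials in these variables, orthonormal under $\mathbb P_0$, and let $c_\mu(\bH)=\E[h_\mu\mid\bH]$. By Cauchy--Schwarz,
\begin{align}\label{adv}
|\E_1F-\E_0F|^2\le\operatorname{Var}_0F\cdot\E\sum_{0<|\mu|\le D}c_\mu(\bH)c_\mu(\bH'),
\end{align}
where $\bH'$ is an independent copy of $\bH$. The Hermite generating function gives
\begin{align*}
\sum_\mu c_\mu(\bH)\frac{(\ba,\bc)^\mu}{\sqrt{\mu!}}=\exp(\ba^\tp\bH\bc/\varsigma).
\end{align*}
In particular, only even degrees occur. The monomials $(\ba,\bc)^\mu/\sqrt{\mu!}$ are orthonormal when $\ba,\bc$ are independent standard complex Gaussian vectors. Therefore
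\begin{align*}
\sum_{|\mu|=2t}c_\mu(\bH)c_\mu(\bH')
=\frac{\E_{\ba,\bc}\big[(\ba^\tp\bH\bc)^t\,\overline{(\ba^\tp\bH'\bc)^t}\big]}{\varsigma^{2t}(t!)^2}
=\frac{\E_\ba(\ba^\tp\bH\bH'^\tp\bar\ba)^t}{\varsigma^{2t}\,t!}.
\end{align*}
By the complex Gaussian integral, this is $\varsigma^{-2t}$ times the coefficient of $u^t$ in $\det(\bI-u\bH\bH'^\tp)^{-1}$.

Now $\bH\bH'^\tp=\inp{\by}{\by'}\bS\bS'^\tp$. The matrix $\bS\bS'^\tp$ represents the partial map that sends $i$ to $j$ when $s_i=s_j'$. This map is increasing, so all its periodic points are fixed points. Every positive power of $\bS\bS'^\tp$ thus has trace $N=m\nu_{\bS,\bS'}$, and
\begin{align*}
\det(\bI-u\bH\bH'^\tp)^{-1}=(1-u\inp{\by}{\by'})^{-N}.
\end{align*}
The expectation in \eqref{adv} therefore equals
\begin{align}\label{series}
\sum_{1\le t\le D/2}\varsigma^{-2t}\,\E\inp{\by}{\by'}^t\;\E\binom{N+t-1}t.
\end{align}
By Vandermonde's identity and Lemma \ref{lem:path},
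\begin{align*}
\E\binom{N+t-1}t=\sum_{j=1}^t\binom{t-1}{t-j}\E\binom Nj\le(1+\Lambda)^t.
\end{align*}
The odd moments of $\inp{\by}{\by'}$ vanish, and $\E\inp{\by}{\by'}^{2j}\le(2j/k)^j$. Hence \eqref{series} is at most
\begin{align*}
\sum_{j\ge1}\Big(\frac{D(1+\Lambda)^2}k\Big)^j\le\sum_{j\ge1}\varepsilon_D^j\le2\varepsilon_D.
\end{align*}
This completes the proof.\hfill$\square$

\end{document}
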